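\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Convergence Proof for the Regularized and Smoothed Fischer-Burmeister Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the regularized and smoothed Fischer-Burmeister method (FBRS) for convex quadratic programs converges from every initial point, eventually with unit steps and at a quadratic rate. One inequality for the Euclidean norm replaces the non-smooth analysis used in the original proof, and one fact from linear algebra replaces the regularity theorems it cites. The smoothed and unsmoothed algorithms are treated together, and no outside result is invoked. Two degenerate cases are excluded, and examples show that the original statement fails in both.
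\end{abstract}

\section{Introduction}
Predictive controllers solve a quadratic program (QP) at every sampling instant, usually without supervision. A solver used in this way should have a convergence guarantee which its users can check.

The FBRS method of Liao-McPherson, Huang, and Kolmanovsky \cite{fbrs} was designed for this setting. It rewrites the optimality conditions as equations using the Fischer-Burmeister (FB) function, and applies a damped, regularized Newton iteration. Its main guarantee \cite[Theorem~3]{fbrs} is convergence from every initial point when the regularization is small enough. The quadratic rate and the acceptance of unit steps are added in \cite[Theorems~2 and~4]{fbrs}. The proofs rely on Clarke's calculus \cite{clarke}, on composition rules for strongly semismooth mappings, and on regularity theorems from \cite{fischer} and \cite{ffk}.

This paper proves all three results without these tools, using three observations. Firstly, the only nonlinearity in FBRS is a Euclidean norm. A two-line bound on its linearization error controls both the linesearch and the local rate, with or without smoothing. Secondly, the condition that the regularization be small also bounds the Newton steps, so the residual tends to zero wherever the iterates go. Finally, a null vector of the iteration matrix, the difference of two roots, and a direction of escape to infinity all satisfy the same sign conditions, so one lemma handles all three.

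The proof also supplies steps which are missing from \cite{fbrs}. These are a bound on the steplengths which is uniform over the iterations, the passage from a vanishing residual to convergent iterates, and the existence of a root of the smoothed equations.

Most of the ingredients have precedents. The FB function appears in \cite{fischer} and its smoothed form in \cite{kanzow}. Our local argument follows the pattern of \cite{qisun}, and Lemma~\ref{lmm:sign} is the usual computation behind non-singularity results such as those of \cite{fischer,ffk}. Linesearch methods for the FB equations are analyzed in \cite{dfk,jiang}. Without smoothing, inequality \eqref{eq:descent} also follows from the known Lipschitz continuity of the gradient of the squared FB function, see \cite{css}. Shifted variables like those in \eqref{eq:id}, and concavity of the smoothing function, are familiar from non-interior path following \cite{hy,bx}, where the iterates are kept near a path by design. Liu and Hu \cite{liuhu} use the same identity, and a normalization argument related to Lemma~\ref{lmm:infinity}, to study continuous-time dynamics with strongly convex costs.

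Among later papers, \cite{fbstab} applies the semismooth analysis to strongly monotone proximal subproblems. Reference \cite{rg} states global convergence of the unregularized smoothed method for strongly monotone problems and refers to textbooks for the proof. Neither covers the theorem considered here.

\textit{Notation}: All norms are Euclidean or induced by the Euclidean norm. Vector inequalities hold entry by entry, $A_i$ is row $i$ of $A$, and $(z,v)$ is a stacked column vector. The iteration counter $k$ is a superscript on vectors and a subscript on scalars and matrices.

\section{Problem formulation}
Let $H\in\reals^{n\times n}$ be symmetric positive semidefinite, let $A\in\reals^{q\times n}$, and consider
\begin{equation}
\min_z~\tfrac12 z^THz+f^Tz\quad\text{s.t.}\quad Az\le b.
\end{equation}
With a primal-dual point $x=(z,v)$ we associate
\begin{equation}
y=b-Az,\qquad r=Hz+f+A^Tv.
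\end{equation}
A direction in $\reals^{n+q}$ is always written $d=(\zeta,\nu)$, and $\eta=-A\zeta$ is the corresponding change in $y$. With $\gamma_0=\sqrt{1+\|A\|^2}$, both $\|(\nu,\eta)\|$ and $\|\nu+\eta\|$ are at most $\gamma_0\|d\|$.

As in \cite{fbrs}, we assume that there is a Karush-Kuhn-Tucker point $x^*$, so that $r^*=0$, $v^*\ge0$, $y^*\ge0$, and $v_i^*y_i^*=0$ for all $i$. It satisfies the strong second order sufficient condition and the linear independence constraint qualification.
\begin{assumption}
(\textbf{A1}) If $\zeta\neq0$ and $A_i\zeta=0$ whenever $v_i^*>0$, then $\zeta^TH\zeta>0$.
\end{assumption}
\begin{assumption}
(\textbf{A2}) The rows $A_i$ with $y_i^*=0$ are linearly independent.
\end{assumption}
The further assumption $\ker H\cap\ker A=\{0\}$ made in \cite{fbrs} is implied by (A1).

\section{An inequality for the Euclidean norm}
The following lemma takes the place of non-smooth analysis.
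\begin{lmm}\label{lmm:norm}
Let $p,h,u\in\reals^3$ with $\|u\|\le1$ and $p=\|p\|u$, and let $e=\|p+h\|-\|p\|-u^Th$. Then $e\ge0$, $e=0$ if $p+h=0$, and $2\|p\|e\le\|h\|^2$.
\end{lmm}
\begin{proof}
Since $u^Tp=\|p\|$ we have $e=\|p+h\|-u^T(p+h)$, which gives the first two claims. The third is a rearrangement of $2\|p\|\,\|p+h\|\le\|p\|^2+\|p+h\|^2$.
\end{proof}

\section{The Algorithm and its Properties}
Fix a smoothing parameter $\eps\ge0$ and define
\begin{gather}
p_i=(v_i,y_i,\eps),\qquad s_i=v_i+y_i-\|p_i\|,\\
F(x)=(r,s),\qquad \theta(x)=\tfrac12\|F(x)\|^2.
\end{gather}
Since $F$ is built from affine maps and norms, it has a global Lipschitz constant $L_F$. From $\|p_i\|=v_i+y_i-s_i$ we obtain
\begin{equation}\label{eq:id}
v\ge s,\quad y\ge s,\quad 2(v_i-s_i)(y_i-s_i)=s_i^2+\eps^2.
\end{equation}

At a point $x$, choose vectors $u_i\in\reals^3$ such that
\begin{equation}\label{eq:u}
\|u_i\|\le1,\qquad p_i=\|p_i\|u_i.
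\end{equation}
There is a choice only when $p_i=0$, and it is then arbitrary. For $\delta\ge0$ let $C$ and $D$ be diagonal, with entries $C_i=1-u_{i2}+\delta$ and $D_i=1-u_{i1}+\delta$. The iteration matrix $K$ is defined by
\begin{equation}
Kd=(H\zeta+A^T\nu,~C\eta+D\nu),
\end{equation}
and $V$ is the same matrix with $\delta=0$. These are the matrices of \cite[Section~V]{fbrs}, including its semismooth variant. Note that
\begin{equation}\label{eq:KV}
(K-V)d=(0,\delta(\nu+\eta)),\qquad\|K-V\|\le\gamma_0\delta.
\end{equation}

Given $x^0$, $\delta_{-1}\ge0$, $\sigma\in(0,\frac12)$, and $\beta\in(0,1)$, FBRS repeats the following steps for $k=0,1,\dots$
\begin{enumerate}
\item Set $\delta_k=\min(\delta_{k-1},\|F(x^k)\|)$.
\item Solve $K_kd^k=-F(x^k)$.
\item Set $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
\begin{equation}\label{eq:armijo}
\theta(x^k+td^k)<(1-2\sigma t)\theta(x^k).
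\end{equation}
\end{enumerate}
For the analysis the tolerance and the iteration limit are removed. A run stops only at an exact root, in which case it counts as convergent. The global theorem of \cite{fbrs} assumes that the regularization is small in the following sense \cite[Lemma~1]{fbrs}.
\begin{assumption}
(\textbf{A3}) For some constant $\gamma>\gamma_0$, every iteration satisfies $\gamma\delta_k\|K_k^{-1}\|<1-\sigma$.
\end{assumption}
The constant used in \cite{fbrs} is $\gamma=1+\|A\|$, which exceeds $\gamma_0$ unless $A=0$.

Under (A1)--(A3), FBRS converges to the unique root of $F$ for all $\eps\ge0$ and $\delta_{-1}>0$ (Section~\ref{ss:convergence}, Theorem~\ref{thm:global}), and the rate is quadratic (Theorem~\ref{thm:local}). When $\eps>0$ the regularization may also be switched off, or reduced at will as suggested in \cite{fbrs} (Theorem~\ref{thm:reduced}). This leaves two cases, $\eps=\delta_{-1}=0$, and $A=0$ with $\gamma=1$. Section~\ref{ss:examples} shows that the global theorem is false in each.

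\section{The Iteration Matrix and Uniqueness of the Root}
Assumptions (A1) and (A2) enter only through the next lemma.
\begin{lmm}\label{lmm:sign}
Suppose that $H\zeta+A^T\nu=0$ and $\nu_i\eta_i\le0$ for all $i$.
\begin{enumerate}
\item Then $H\zeta=0$, $A^T\nu=0$, and $\nu_i\eta_i=0$ for all $i$.
\item If also $v_i^*\eta_i=y_i^*\nu_i=0$ for all $i$, then $d=0$.
\end{enumerate}
\end{lmm}
\begin{proof}
Result 1 follows from $0\le\zeta^TH\zeta=\nu^T\eta\le0$. In Result 2, (A1) then gives $\zeta=0$ and (A2) gives $\nu=0$.
\end{proof}

\begin{corollary}\label{corr:K}
$K$ is non-singular if $\delta>0$, if $\eps>0$, or if $x=x^*$.
\end{corollary}
\begin{proof}
Let $Kd=0$. Then $C_i\eta_i=-D_i\nu_i$, where $C_i,D_i\ge0$ are not both zero, so $\nu_i\eta_i\le0$. Result 1 gives $\nu_i\eta_i=0$, and hence $C_i\eta_i=D_i\nu_i=0$. In each of the three cases $C_i>0$ where $v_i^*>0$, and $D_i>0$ where $y_i^*>0$. Result 2 gives $d=0$.
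\end{proof}

\begin{corollary}\label{corr:unique}
$F$ has at most one root. For $\eps=0$ the root is $x^*$.
\end{corollary}
\begin{proof}
Let $d$ be the difference of two roots, so $H\zeta+A^T\nu=0$. By \eqref{eq:id} a root satisfies $v,y\ge0$ and $2v_iy_i=\eps^2$. If $\eps>0$, then $\nu_i\eta_i<0$ unless $\nu_i=\eta_i=0$. If $\eps=0$, then $x^*$ is a root and we may take $d=x-x^*$. In this case $-\nu_i\eta_i$ is the sum of $v_i^*\eta_i=v_i^*y_i\ge0$ and $y_i^*\nu_i=y_i^*v_i\ge0$. In both cases Results 1 and 2 apply in turn.
\end{proof}

\section{Examples}\label{ss:examples}
This section explains the two excluded cases. It is not used in the proofs.

\subsection{Neither smoothing nor regularization}
Minimize $\frac12z^2$ subject to two copies of the constraint $z\le1$, and let $\eps=0$. Then (A1) and (A2) hold at $x^*=0$. At $x=(1,1,1)$ the direction $d=(0,1,-1)$ satisfies $Kd=\delta d$. Thus $V$ is singular, contrary to \cite[Remark~5]{fbrs}, and the iteration with $\delta_{-1}=0$ is not well defined. Moreover $\delta\|K^{-1}\|\ge1$ for every $\delta>0$, so at this point no reduction of $\delta$ can enforce (A3).

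\subsection{A zero constraint matrix}
Let $n=q=1$, $H=10$, $f=0$, $A=0$, and $b>0$ with $b^2+\eps^2=16$. Take $\sigma=\frac13$, $\delta_{-1}=\frac{16}5$, and $z^0=0$. Then $z$ remains zero, and FBRS acts on the increasing concave function $s(v)=v+b-\sqrt{v^2+16}$. At $v=-3$ we have $-8<s\le-4$, $s'=\frac85$, and $s''=-\frac{16}{125}$. As long as $v<-3$, Step 1 keeps $\delta=\frac{16}5$, and
\[
\delta\|K^{-1}\|=\delta/(s'(v)+\delta)<\tfrac23.
\]
This is the inequality in (A3) with $\gamma=1+\|A\|=1$.

A trial step from $v<-3$ is $a=t|s(v)|/(s'(v)+\delta)$, and concavity gives $s(v+a)\le s(v)+as'(v)<0$. If $v+a\ge-3$, then
\[
s(v)^2-s(v+a)^2\le as'(v)\big(|s(v)|+|s(-3)|\big),
\]
while \eqref{eq:armijo} requires the left side to exceed $\frac23a|s(v)|(s'(v)+\delta)$. Such a step can therefore be accepted only if
\[
G(v):=s'(v)\Big(1+\frac{s(-3)}{s(v)}\Big)-\tfrac23\big(s'(v)+\delta\big)>0.
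\]
However, $G(-3)=0$ and $G'(-3)>\frac8{25}-\frac{64}{375}>0$. A run started slightly below $-3$ thus increases, stays below $-3$ forever, and has $\|F(x^k)\|>4$ for all $k$.

\section{Convergence of the algorithm}\label{ss:convergence}
Throughout this section (A1) and (A2) hold and $\eps\ge0$ is fixed.

\subsection{Key properties of the mapping}
Applying Lemma~\ref{lmm:norm} to each $p_i$ with $h=(\nu_i,\eta_i,0)$ gives, for all $x$ and $d$,
\begin{equation}\label{eq:expand}
\begin{gathered}
F(x+d)=F(x)+Vd-(0,e),\\
e\ge0,\qquad 2\textstyle\sum_i\|p_i\|e_i\le\gamma_0^2\|d\|^2.
\end{gathered}
\end{equation}

The sublevel sets of $\theta$ can be unbounded. For example, with the constraints $-1\le z\le1$, $F$ is bounded on the ray $z=0$, $v_1=v_2\ge0$, cf.\ \cite{liuhu}. The next lemma shows that $F$ nevertheless cannot tend to zero at infinity.

\begin{lmm}\label{lmm:infinity}
Let $\|x^k\|\to\infty$ with $F(x^k)$ bounded. Then there are $c>0$ and $\ell=(\zeta,\nu+\eta)$, with $\nu,\eta\ge0$, such that
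\begin{equation}\label{eq:gap}
c-\ell^TF(x)=\eta^T(v-s)+\nu^T(y-s)\quad\forall x,
\end{equation}
and $\ell^TF(x^k)\to c$ along a subsequence. In particular $F(x^k)\not\to0$.
\end{lmm}
\begin{proof}
Pass to a subsequence with $x^k/\|x^k\|\to d\ne0$. Divide $r^k$ and the inequalities in \eqref{eq:id} by $\|x^k\|$, and the equation in \eqref{eq:id} by $\|x^k\|^2$. In the limit,
\[
H\zeta+A^T\nu=0,\qquad\nu,\eta\ge0,\qquad\nu_i\eta_i=0.
\]
Lemma~\ref{lmm:sign} gives $H\zeta=0$, $A^T\nu=0$ and, since $d\neq0$, also $c:=\eta^Tv^*+\nu^Ty^*>0$. As $r=H(z-z^*)+A^T(v-v^*)$, every $x$ satisfies $\zeta^Tr=\eta^T(v^*-v)$ and $\nu^Ty=\nu^Ty^*$. This proves \eqref{eq:gap}.

If $\eta_i>0$ then $y_i^k\to\infty$, so $v_i^k-s_i^k\to0$ by \eqref{eq:id}. Likewise $y_i^k-s_i^k\to0$ if $\nu_i>0$. Hence the right side of \eqref{eq:gap} tends to zero.
\end{proof}

\subsection{Key properties of the merit function}
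\begin{lmm}\label{lmm:step}
Under (A3) the linesearch terminates, and there is a constant $\mu>0$ such that, for all $k$,
\begin{equation}\label{eq:step}
t_k\ge\min\big(1,~\mu\,\theta(x^k)/\|d^k\|^2\big).
\end{equation}
\end{lmm}
\begin{proof}
With $\Delta=F(x+d)-F(x)$ we have $\theta(x+d)=\theta(x)+F(x)^T\Delta+\frac12\|\Delta\|^2$. Since $|s_i|\le3\|p_i\|$, \eqref{eq:expand} gives
\begin{equation}\label{eq:descent}
\theta(x+d)\le\theta(x)+F(x)^TVd+L\|d\|^2,
\end{equation}
where $L=\frac12(3\gamma_0^2+L_F^2)$. Let $\kappa=(1-\sigma)(1-\gamma_0/\gamma)>0$. By \eqref{eq:KV} and (A3),
\begin{align*}
F(x^k)^TV_kd^k&\le-2\big(1-\gamma_0\delta_k\|K_k^{-1}\|\big)\theta(x^k)\\
&\le-2(\sigma+\kappa)\theta(x^k).
\end{align*}
Thus \eqref{eq:armijo} holds whenever $0<t<2\kappa\theta(x^k)/(L\|d^k\|^2)$, and we may take $\mu=2\beta\kappa/L$.
\end{proof}

\subsection{Asymptotic convergence and acceptance of unit steps}
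The local result does not require (A3).
\begin{thm}\label{thm:local}
Let $F(\bar x)=0$. There are a constant $M$ and a ball $U$ centered at $\bar x$ such that, if $x^k\in U\setminus\{\bar x\}$ and $0\le\delta_k\le\|F(x^k)\|$, then $K_k$ is non-singular, $t_k=1$, and
\[
\|x^{k+1}-\bar x\|\le M\|x^k-\bar x\|^2\le\tfrac12\|x^k-\bar x\|.
\]
\end{thm}
\begin{proof}
Let $x=\bar x+\xi$ with $\xi\to0$, and let $0\le\delta\le\|F(x)\|\le L_F\|\xi\|$. The matrices $K$ are bounded. Since \eqref{eq:u} is preserved under limits, each of their limit points is a matrix $V$ at $\bar x$, which is non-singular by Corollaries~\ref{corr:K} and~\ref{corr:unique}. Hence $K^{-1}=O(1)$.

Apply \eqref{eq:expand} to the direction $-\xi$. If $p_i$ vanishes at $\bar x$, then $e_i=0$ by Lemma~\ref{lmm:norm}. Otherwise $\|p_i\|$ stays away from zero, and $e_i=O(\|\xi\|^2)$. With \eqref{eq:KV} this gives $F(x)=K\xi+O(\|\xi\|^2)$, so the step $d=-K^{-1}F(x)$ satisfies
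\[
x+d-\bar x=\xi+d=O(\|\xi\|^2).
\]
For small $\xi$ it follows that $\|\xi\|\le2\|d\|=O(\|F(x)\|)$, and therefore $\|F(x+d)\|\le L_F\|\xi+d\|=O(\|F(x)\|^2)$. Thus \eqref{eq:armijo} holds with $t=1$ once $\xi$ is small enough.
\end{proof}

\subsection{Global convergence}
\begin{thm}\label{thm:global}
Let $\eps\ge0$, $\delta_{-1}>0$, and $x^0\in\reals^{n+q}$ be arbitrary, and let (A1)--(A3) hold. Then FBRS is well defined and $x^k$ converges to the unique root of $F$. The steplength is eventually one and the convergence is quadratic.
\end{thm}
\begin{proof}
Until a root is reached we have $\delta_k>0$, so each iteration is well defined by Corollary~\ref{corr:K} and Lemma~\ref{lmm:step}. Consider an infinite run. The sequence $\|F(x^k)\|$ decreases to some $\omega\ge0$. Suppose that $\omega>0$. Then $\delta_k\ge\min(\delta_{-1},\omega)$, and (A3) gives
\[
\|d^k\|\le\|K_k^{-1}\|\,\|F(x^k)\|\le\frac{\|F(x^0)\|}{\gamma\min(\delta_{-1},\omega)}.
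\]
By \eqref{eq:step} the $t_k$ are bounded away from zero, and \eqref{eq:armijo} forces $\theta(x^k)\to0$, a contradiction. Thus $F(x^k)\to0$.

By Lemma~\ref{lmm:infinity}, $\|x^k\|$ does not tend to infinity, so the iterates have a cluster point $\bar x$. It is a root, and is the only one by Corollary~\ref{corr:unique}. Some iterate lies in the ball $U$ of Theorem~\ref{thm:local}, and the remaining claims follow.
\end{proof}

Since $t_k=1$ eventually, $\min_kt_k>0$. By \eqref{eq:armijo}, $\theta(x^k)$ therefore decreases at a linear rate from the first iteration.

\subsection{Reduced or zero regularization}
The proof for the regularized algorithm is now complete. This last subsection lets the user lower $\delta_k$ below the value given by Step 1, or set it to zero. Then (A3) no longer bounds the steps, and we use the sign of $e$ in \eqref{eq:expand} instead.

\begin{thm}\label{thm:reduced}
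Let $\eps>0$. The conclusions of Theorem~\ref{thm:global} hold when Step 1 is replaced by any non-increasing choice of $\delta_k\in[0,\|F(x^k)\|]$ which satisfies (A3).
\end{thm}
\begin{proof}
The iteration is well defined as before, and only $F(x^k)\to0$ needs a new argument. Suppose that it fails. Then $\sum_kt_k<\infty$ by \eqref{eq:armijo}, so $\|d^k\|\to\infty$ by \eqref{eq:step}. For $\eps>0$ the matrix $K^{-1}$ is continuous in $(x,\delta)\in\reals^{n+q}\times[0,\delta_0]$, and hence $\|x^k\|\to\infty$.

Take $c,\ell,\nu,\eta$ from Lemma~\ref{lmm:infinity}, and set
\[
g_k=\ell^TF(x^k),\qquad w_k=(\nu+\eta)^T(v^k+y^k).
\]
Here $\nu+\eta\ne0$ because $c=\eta^Tv^*+\nu^Ty^*>0$. Both factors in \eqref{eq:id} are positive, so $g_k<c$ by \eqref{eq:gap}. From \eqref{eq:expand}, \eqref{eq:KV}, and $e\ge0$,
\begin{equation}\label{eq:g}
g_{k+1}\le(1-t_k)g_k-\delta_k(w_{k+1}-w_k).
\end{equation}

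By (A3) the products $\delta_k\|d^k\|$ are bounded, so $g_{k+1}\le g_k+Bt_k$ for some constant $B$. The bounded sequence $g_k+B\sum_{j\ge k}t_j$ is then non-increasing. Thus $g_k$ converges, and its limit is $c$ by Lemma~\ref{lmm:infinity}. By \eqref{eq:gap}, for each $i$ with $\nu_i+\eta_i>0$ one factor in \eqref{eq:id} tends to zero. The other must tend to infinity, so $w_k\to\infty$.

We can therefore choose $m$ such that $g_k\ge0$ and $w_k\ge w_m$ for all $k\ge m$. By \eqref{eq:g} and $\delta_{k+1}\le\delta_k$, the sequence $g_k+\delta_k(w_k-w_m)$ is non-increasing for $k\ge m$. Hence $g_k\le g_m<c$ for all such $k$, which contradicts $g_k\to c$.
\end{proof}

The choice $\delta_k\equiv0$ always satisfies (A3). Theorem~\ref{thm:reduced} therefore also proves that $F$ has a root for every $\eps>0$ under (A1) and (A2) alone.

\begin{rmk}
For $\eps=0$ the proof of Theorem~\ref{thm:global} permits finitely many additional reductions of $\delta_k$ to positive values. We make no claim about infinitely many. Such reductions are not part of \cite[Algorithm~1]{fbrs}, and the first example in Section~\ref{ss:examples} shows that without smoothing they cannot always enforce (A3).
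\end{rmk}

\section{Conclusion}
The global and quadratic convergence of FBRS follow from a bound on the linearization error of the Euclidean norm, a sign condition on the primal-dual equations, and elementary compactness. Neither generalized derivatives nor bounded sublevel sets are needed. A remaining question is whether the unsmoothed method admits a rule for choosing $\delta_k$ which guarantees convergence without (A3).

\end{document}
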